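# A Moment Barrier for Universality of Non-Separable Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovig, Wang and Fan proved that the state evolution of non-separable Approximate Message Passing (AMP) is universal when its Lipschitz non-linearities are BCP-approximable. They verified this condition for classes of local, anisotropic and matrix spectral denoisers. We show that it fails for an extension of each class, and that low-order moments of the sensing matrix then no longer determine the behavior of AMP.

The main example is the nuclear-norm denoiser for $N\times N\times N$ tensors with threshold $\tau$. We run it for a fixed number of iterations on noisy, undersampled measurements of a signal of nuclear norm $o(N^3/\tau)$. If $\sqrt N\le\tau\le N^{3/4-\epsilon}$, state evolution fails for a matrix with $N^{\epsilon/40}$-wise independent Gaussian entries. If $\tau\ge N^{3/4+\epsilon}$, its error prediction holds for every matrix of bounded operator norm with Gaussian mixed moments up to order $O(1/\epsilon)$. The construction uses a dimension-free theorem on prescribing cumulant tensors. For the class of all Lipschitz denoisers on $\mathbb R^n$, we show that matching $\omega(n)$ orders of moments suffices and matching $O(n)$ does not.

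## 1. Introduction

Given measurements $x=W\theta_*+\mathbf e\in\mathbb R^m$ of a signal $\theta_*\in\mathbb R^n$, the AMP algorithm [9] with denoiser $\eta:\mathbb R^n\to\mathbb R^n$ is

$$r_t=x-W\theta_t+b_tr_{t-1},\qquad \theta_{t+1}=\eta(\theta_t+W^\top r_t),\qquad \theta_1=0,\quad r_0=0.\tag{1}$$

For i.i.d. Gaussian $W$ and Lipschitz $\eta$, the input to the denoiser behaves like $\theta_*$ plus white Gaussian noise [4, 24]. This description is called state evolution. For separable denoisers it extends to many other matrices [2, 6, 10, 11, 13, 25].

Lovig, Wang and Fan [18] proved such an extension for non-separable denoisers. They require $\eta$ to be approximable by polynomials whose coefficient tensors have a Bounded Composition Property (BCP). They check this for local maps with bounded windows, for separable maps in generic coordinates, and for maps acting on the singular values of a matrix. Nguyen, Lu and Sen [22] have since proved a universality theorem for AMP in rank-one quadratic sensing.

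The argument of [18] uses the matrix only through its mixed moments of bounded order and a bound on its operator norm. The counterexample in [18] comes from a denoiser with an output coordinate of size $\sqrt n$. One might therefore hope that the method covers every natural denoiser without such coordinates. It does not survive the step from matrices to tensors.

**Example 1.1 (Tensor sensing).** Let $n=N^3$, $m/n\to\delta\in(0,1)$ and $\|\mathbf e\|^2=m$. Let $\theta_*$ be the all-ones tensor, and let $\eta$ be the proximal map of $N^{0.6}$ times the tensor nuclear norm. For i.i.d. Gaussian $W$, the error $n^{-1}\|\theta_t-\theta_*\|^2$ vanishes after one step, as state evolution predicts.

Now fix any $T$. There is a matrix with $\mathcal N(0,1/m)$ entries, any $N^c$ of which are independent, for which the error is at least $1-\delta-o_P(1)$ for all $t\le T$. Here $c>0$ is an absolute constant. With the threshold $N^{0.8}$ in place of $N^{0.6}$, no such matrix of bounded operator norm exists.

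In this example the effective noise has Gaussian moments to high order, but is close to a tensor of small nuclear norm. The denoiser treats it as signal and leaves it in place.

### 1.1 Main results

1. Symmetric tensors of orders $3,\dots,k$ whose flattenings have small operator norm are the cumulants of an isotropic random vector. The required smallness does not depend on the dimension (Theorem 2.2).

2. For $0<\epsilon<1/4$, a tensor with $N^{\epsilon/40}$-wise independent standard Gaussian entries can lie within vanishing relative distance of a tensor of rank $O(N^{3/2+\epsilon})$ (Theorem 2.4 and Corollary 2.5).

3. BCP-approximability fails in each of the following cases. State evolution also fails, for a matrix with Gaussian moments to a diverging order.
   - *Spectral maps:* the tensor nuclear-norm denoiser with $c\sqrt N\le\tau\le N^{3/4-\epsilon}$, for signals of nuclear norm $o(n/\tau)$. The exponent $3/4$ is sharp for failure of the error prediction (Theorem 3.3).
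   - *Anisotropic maps:* the Lasso denoiser for an incoherent union of $R$ orthonormal bases, where $R\to\infty$ arbitrarily slowly. Here $\sqrt{\log R}\ll\tau\le R^{o(1)}$, and the signal has coefficients of $\ell_1$-norm $o(n/\tau)$ (Theorem 3.5).
   - *Local maps:* a denoiser acting on blocks of any diverging size that divides $n$ (Theorem 3.6(a)).

4. Gaussian moments up to order $k$ determine the behavior of every Lipschitz algorithm (1), over a fixed number of steps, if $k/n\to\infty$. They do not if $k=O(n)$ (Theorem 3.6).

Our matrices do not have fully independent entries. We do not claim that these denoisers are non-universal over the matrices considered in [18]. The results show that the hypothesis of [18] is false for them, and that no other hypothesis can make an argument from bounded-order moments and the operator norm work.

The scales $N^{3/4}$ and $N^{3/2}$ are known from low-degree analyses of tensor PCA and tensor decomposition [14, 17, 26]. Kunisky, Moore and Wein [16] compare sums of random rank-one tensors with Gaussian tensors by low-degree tests. Those works bound what polynomials can detect or estimate in a given planted model. We need exact equality of moments while the planted part carries almost all of the energy. Exact moment matching along a hidden direction is used in [8], and the consequences of matching low-degree moments after adding noise are studied in [7, 15].

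### 1.2 Notation and conventions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $Z$ for a standard Gaussian vector. For vectors, $o_P$ and $O_P$ refer to $\|\cdot\|$. Constants $C,c>0$ do not depend on $n$, and orders of independence are rounded down.

The order-$d$ cumulant tensor of a random vector $X$ is $\kappa_d(X)$. For $K\in(\mathbb R^n)^{\otimes d}$ and $\emptyset\ne S\subsetneq[d]$, the $S$-*flattening* of $K$ is the matrix whose rows are indexed by the positions in $S$ and whose columns are indexed by the others. We write $\|K\|_\flat$ for the largest operator norm of a flattening. This norm is unchanged by permuting positions, and $\|K\|_\flat\le\|K\|$.

For partitions, $|\mu|$ is the number of blocks and $\mu\vee\mu'$ is the join. On $\mathbb R^{N\times N\times N}$ we use the injective norm $\|y\|_{\rm inj}=\max\langle y,u\otimes v\otimes w\rangle$, the maximum being over unit vectors. Its dual is the nuclear norm $\|\cdot\|_*$.

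## 2. Structured vectors with Gaussian moments

**Definition 2.1.** A random vector is **Gaussian to order $k$** if its mixed moments of total degree at most $k$ exist and equal those of $Z$. A sensing matrix $W\in\mathbb R^{m\times n}$ is Gaussian to order $k$ if the vector of entries of $\sqrt m\,W$ is.

A vector with $k$-wise independent $\mathcal N(0,1)$ entries is Gaussian to order $k$.

### 2.1 Prescribing cumulants

**Theorem 2.2.** Let $k\ge3$, and let $K_d\in(\mathbb R^n)^{\otimes d}$, $2\le d\le k$, be symmetric tensors with

$$\sum_{d=2}^k\frac{(4k)^d}{d!}\|K_d\|_\flat\le\frac14.$$

Then there is a centered random vector $Y\in\mathbb R^n$, with all moments finite, such that $\kappa_2(Y)=\mathrm{Id}+K_2$ and $\kappa_d(Y)=K_d$ for $3\le d\le k$.

The Frobenius norms of the $K_d$ may diverge with $n$. We use the theorem to cancel the higher cumulants of a structured vector by adding a small independent vector.

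**Corollary 2.3.** Let $\gamma\in(0,1)$, and let $X\in\mathbb R^n$ be bounded and centered with covariance $(1-\gamma^2)\mathrm{Id}$. Suppose that

$$\sum_{d=3}^k\frac{(4k/\gamma)^d}{d!}\|\kappa_d(X)\|_\flat\le\frac14.\tag{2}$$

Then there is $Y$, independent of $X$ and with $\mathbb E\|Y\|^2=\gamma^2n$, such that $X+Y$ is Gaussian to order $k$.

### 2.2 Tensors of low rank

**Theorem 2.4.** Let $n=N^3$, let $r$ be a multiple of $N$, and let $\gamma\in(0,1)$. Suppose that $k\ge4$ satisfies

$$2k^2\le N,\qquad 400k^3\le\gamma^2\,(r/N^{3/2})^{1/2}.$$

Then there is a random tensor $\xi=X+Y\in\mathbb R^{N\times N\times N}$, Gaussian to order $k$, such that

$$\operatorname{rank}X\le r,\qquad\|X\|_*\le\sqrt{nr},\qquad\mathbb E\|Y\|^2=\gamma^2n.$$

For fixed $\epsilon\in(0,1/4)$ and large $N$, the hypotheses hold with

$$r=N\lceil N^{1/2+\epsilon}\rceil,\qquad\gamma=N^{-\epsilon/20},\qquad k=\lfloor N^{\epsilon/8}\rfloor.\tag{3}$$

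**Corollary 2.5.** For $\epsilon\in(0,1/4)$ there is a tensor with $N^{\epsilon/40}$-wise independent $\mathcal N(0,1)$ entries that lies within $o_P(\sqrt n)$ of a tensor of rank at most $2N^{3/2+\epsilon}$.

The scale $r=N^{3/2}$ in the nuclear-norm bound is optimal. By Lemma D.1, a tensor $\xi$ that is Gaussian to a diverging order has $\|\xi\|_{\rm inj}=o_P(N^{3/4+\epsilon/2})$. Thus $\langle\xi,X\rangle=o_P(n)$ whenever $\|X\|_*\le\sqrt{nr}$ with $r\le N^{3/2-\epsilon}$. For a truly Gaussian tensor, the same reasoning excludes every $r=o(N^2)$.

## 3. Limits of universality for AMP

**Assumption 3.1.** The horizon $T\ge2$ is fixed, and $m/n\to\delta\in(0,1)$. The vectors $\theta_*$ and $\mathbf e$ are deterministic, with $\|\theta_*\|^2/n\to\rho\in(0,\infty)$ and $\|\mathbf e\|^2/m\to\nu\in(0,\infty)$.

This assumption is in force whenever we discuss (1).

**Definition 3.2 (State evolution).** Let $f(y)=\eta(\theta_*+y)-\theta_*$ be the **centered denoiser**. Starting from $\sigma_1^2=(\|\theta_*\|^2+\|\mathbf e\|^2)/m$, set

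$$\mathrm{mse}_{t+1}=\frac{\mathbb E\|f(\sigma_tZ)\|^2}{n},\qquad\sigma_{t+1}^2=\frac{n\,\mathrm{mse}_{t+1}+\|\mathbf e\|^2}{m},\qquad b_{t+1}=\frac{\mathbb E(\operatorname{div}f)(\sigma_tZ)}{m}.$$

The number $\mathrm{mse}_t$ is the prediction for the actual error $\mathrm{MSE}_t=n^{-1}\|\theta_t-\theta_*\|^2$.

Up to sign, $f$ is the function that must be BCP-approximable for [18, Theorem 3.3] to apply to (1). We say that $f$ is *not BCP-approximable* if neither $f$ nor $-f$ belongs to any BCP-approximable set. The definition is recalled in Appendix C.1.

### 3.1 Spectral functions of tensors

For a norm $\|\cdot\|_{\mathcal A}$ and a threshold $\tau>0$, consider the 1-Lipschitz denoiser

$$\eta(y)=\arg\min_h\ \tfrac12\|y-h\|^2+\tau\|h\|_{\mathcal A}.\tag{4}$$

The matrix nuclear norm gives the singular value thresholding of [18, Example 3.5].

**Theorem 3.3.** Let $n=N^3$, let $\eta$ be given by (4) with the tensor nuclear norm, and suppose that $\tau\|\theta_*\|_*=o(n)$. Fix $\epsilon\in(0,1/4)$ and $c>0$.

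(a) If $\tau/\sqrt N\to\infty$, then $\mathrm{mse}_t\to0$ for $2\le t\le T$. For i.i.d. Gaussian $W$, also $\mathrm{MSE}_t=o_P(1)$.

(b) If $c\sqrt N\le\tau\le N^{3/4-\epsilon}$, then $f$ is not BCP-approximable. There is a matrix $W$ with $N^{\epsilon/40}$-wise independent $\mathcal N(0,1/m)$ entries and $\|W\|_{\rm op}=O_P(1)$ for which $\mathrm{MSE}_2\ge\mathrm{mse}_2+c'-o_P(1)$, with a constant $c'>0$, and

$$\mathrm{MSE}_t\ge(1-\delta)\rho-o_P(1)\qquad\text{for all }t\le T.\tag{5}$$

(c) If $\tau\ge N^{3/4+\epsilon}$, then $\mathrm{MSE}_t=o_P(1)$ for $2\le t\le T$ whenever $W$ is Gaussian to order $8\lceil1/\epsilon\rceil$ and $\|W\|_{\rm op}=O_P(1)$.

The bound in (5) is the error of projecting $\theta_*$ onto a random $m$-dimensional subspace, which makes no use of its structure. It remains valid if the $b_t$ are replaced by any bounded random coefficients, including empirical divergences.

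### 3.2 Anisotropic functions with redundancy

The tensor nuclear norm is NP-hard to compute [12]. The same failure occurs for a denoiser computed by a convex quadratic program.

**Definition 3.4.** Let $D\in\mathbb R^{n\times Rn}$ be a concatenation of $R\ge2$ orthogonal matrices, and let $\Gamma=D^\top D$. We call $D$ **incoherent** if

$$\max_{a\ne b}|\Gamma[a,b]|\le1/R,\qquad\|\Gamma\circ\Gamma-n^{-1}\mathbf 1\mathbf 1^\top\|_{\rm op}\le2,$$

where $\circ$ is the entrywise product. We set $\|h\|_D=\min\{\|w\|_1:Dw=h\}$.

A concatenation of $R\le n^{1/5}$ independent Haar matrices is incoherent with probability tending to one (Lemma B.2). For a single basis, (4) with the norm $\|\cdot\|_D$ is soft thresholding in that basis, an anisotropic function in the sense of [18].

**Theorem 3.5.** Let $D$ be incoherent with $R\to\infty$, and let $\eta$ be given by (4) with the norm $\|\cdot\|_D$. Suppose that

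$$\tau^2/\log R\to\infty,\qquad\log\tau=o(\log R),\qquad\tau\|\theta_*\|_D=o(n).$$

Then the conclusions of Theorem 3.3(a) hold, but $f$ is not BCP-approximable. Moreover, (5) holds for a matrix $W$ with $\|W\|_{\rm op}=O_P(1)$ that is Gaussian to order $\lfloor\log R/(15\log\tau)\rfloor\to\infty$.

### 3.3 Local and general Lipschitz functions

**Theorem 3.6.** (a) Fix an integer $C\ge1$, and let $A\to\infty$ divide $n$. There is a 1-Lipschitz denoiser, acting separately on blocks of $A$ coordinates, for which $f$ takes values in $[0,1]^n$ and is not BCP-approximable. It satisfies $\liminf\mathrm{mse}_2>0$, while $\mathrm{MSE}_2=o_P(1)$ for some $W$ that is Gaussian to order $CA$ and has $\|W\|_{\rm op}=O_P(1)$.

(b) Let $\eta$ be $L$-Lipschitz with $\|\eta(0)\|\le L\sqrt n$, for a constant $L$. Let $W$ be Gaussian to order $k$, where $k/n\to\infty$. Then $(\theta_t,r_t)_{t\le T}$ can be coupled to within $o_P(\sqrt n)$ of the iterates for an i.i.d. Gaussian matrix.

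Taking $A=n$ in (a) shows that the condition on $k$ in (b) is optimal.

## 4. Proof ideas

### 4.1 Cancelling cumulants

For Theorem 2.2 we take $Y$ to be a polynomial perturbation of a Gaussian vector, as in the Cornish–Fisher expansion. Its cumulants are sums of connected tensor networks in which every tensor keeps a free index. Such a network is a composition of flattenings, by an ordering argument in the spirit of Mingo and Speicher [21]. This gives a dimension-free bound on the non-linear terms, and Brouwer's theorem finishes the proof.

For Theorem 2.4, the first candidate for $X$ is a sum of independent rank-one tensors. The Gram matrices of its unfoldings fluctuate too much, and adding an independent vector cannot reduce fluctuations. We instead group the terms into orthonormal frames:

$$U=\sum_{i=1}^NO_1[i]\otimes O_2[i]\otimes O_3[i].\tag{6}$$

Here $O_1,O_2,O_3$ are independent Haar orthogonal matrices with columns $O_c[i]$. The three Gram matrices of $U$ are exactly the identity. We regard $U$ as a vector in $\mathbb R^n$.

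**Lemma 4.1.** If $k\ge4$ and $N\ge2k^2$, then for $2\le d\le k$,

$$\|\kappa_d(U)\|_\flat\le3\,d!\,(5k)^{d-2}N^{-1/2-3d/4}.$$

Appendix A proves Theorem 2.2. Appendix B proves Lemma 4.1, Theorem 2.4 and a cumulant bound for dictionaries.

### 4.2 From vectors to algorithms

A BCP-approximable function cannot distinguish the vectors of Section 2 from Gaussian ones.

**Proposition 4.2.** Suppose that $f:\mathbb R^n\to\mathbb R^n$ belongs to a BCP-approximable set. Let $\xi$ be Gaussian to order $k\to\infty$, and let $\sigma=\sigma(n)$ be bounded. Then almost surely

$$\|f(\sigma\xi)\|-\big(\mathbb E\|f(\sigma Z)\|^2\big)^{1/2}=o(\sqrt n).$$

To place such a vector in the dynamics, we generate a Gaussian matrix one product at a time, as in [5, 19]. Each product with $W^\top$ calls for a new Gaussian vector, and we supply a copy of $\xi$ instead.

**Lemma 4.3.** Let $\xi\in\mathbb R^n$ be Gaussian to order $k\ge4$. There are independent copies $\xi_1,\dots,\xi_T$ of $\xi$ and a matrix $W$, Gaussian to order $k$ with $\|W\|_{\rm op}=O_P(1)$, such that

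$$y_j:=(W^\top W)^jW^\top x\in\operatorname{span}(\theta_*,\xi_1,\dots,\xi_T)\qquad\text{for }0\le j<T.$$

Moreover, $y_0=\theta_*+\sigma_1\xi_1+o_P(\sqrt n)$.

On this span the denoiser (4) acts almost as the identity, so AMP becomes a linear iteration.

**Proposition 4.4.** Let $\eta$ be given by (4), with $\tau\|\theta_*\|_{\mathcal A}=o(n)$. Let $\xi=X+Y$ be Gaussian to order $k\to\infty$, with $\tau\|X\|_{\mathcal A}=o_P(n)$ and $Y=o_P(\sqrt n)$. Let $W$ be the matrix of Lemma 4.3. Run (1) with any sensing matrix $W'$ such that $\|W'-W\|_{\rm op}=o_P(1)$, and with any bounded random coefficients $b_t$. Then (5) holds, and $\mathrm{MSE}_2=\sigma_1^2+o_P(1)$.

These three statements are proved in Appendix C. Appendix D contains auxiliary lemmas, including the passage from matching moments to exact $k$-wise independence. Appendix E proves the theorems of Section 3.

## Appendix A. Prescribing cumulants

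We call the index positions of a tensor its *legs*.

**Lemma A.1.** Contract $\ell\ge2$ tensors $F^{(1)},\dots,F^{(\ell)}$ along a connected multigraph without loops, so that each keeps at least one free leg. The resulting tensor has $\flat$-norm at most $\prod_i\|F^{(i)}\|_\flat$.

*Proof.* Split the free legs into non-empty sets of inputs and outputs. Let $I$ be the set of vertices with an input leg, and $O$ the set with an output leg. Every vertex lies in $I\cup O$. List $I\setminus O$ by decreasing graph distance to $O$, then $I\cap O$, and then $O\setminus I$ by increasing distance to $I$. Direct each edge from its earlier to its later endpoint.

A vertex of $I\setminus O$ has a neighbor closer to $O$, which comes later. A vertex of $O\setminus I$ has a neighbor closer to $I$, which comes earlier. So every vertex has both an incoming and an outgoing leg, counting free legs. The chosen flattening is therefore a product of matrices, one for each vertex in the listed order. Up to permutations of indices, each is a flattening of that vertex's tensor, tensored with an identity. ∎

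*Proof of Theorem 2.2.* For a tuple $F=(F_2,\dots,F_k)$ of symmetric tensors, with $F_d$ of order $d$, define

$$|F|=\sum_d(4k)^d\|F_d\|_\flat,\qquad Y=Z+\sum_{d=2}^kF_d[H_{d-1}(Z),\,\cdot\,],$$

where $H_j$ is the Hermite tensor of order $j$. The vector $Y$ is centered. For every polynomial $q$ we have $\mathbb E[e^{\langle t,Z\rangle}q(Z)]=e^{\|t\|^2/2}\,\mathbb Eq(Z+t)$. Hence, as formal power series in $t$,

$$\log\mathbb Ee^{\langle t,Y\rangle}=\frac{\|t\|^2}2+\log\mathbb E\exp\Big(\sum_dF_d[H_{d-1}(Z+t),t]\Big).$$

The tensor $H_j(Z+t)$ is the sum, over subsets of its legs, of the tensor with $t$ on those legs and a Hermite tensor in $Z$ on the others. Joint cumulants of Hermite tensors are sums over connected pairings with no pair inside a single tensor [23]. Thus

$$\log\mathbb Ee^{\langle t,Y\rangle}=\frac{\|t\|^2}2+\sum_dF_d[t^{\otimes d}]+\sum_{\ell\ge2}\frac1{\ell!}\sum_{d_1,\dots,d_\ell}\sum_{\mathcal G}T_{\mathcal G}[t,\dots,t].$$

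Here $\mathcal G$ ranges over connected, loop-free partial pairings of the legs of $F_{d_1},\dots,F_{d_\ell}$ that leave the last leg of each free, and $T_{\mathcal G}$ is the contraction. Let $\Psi_d(F)$ be the symmetric tensor representing the degree-$d$ part of the last sum, for $2\le d\le k$. It suffices to solve

$$F_d+\Psi_d(F)=K_d/d!,\qquad2\le d\le k.\tag{7}$$

Only terms with $\ell\le k$ have at most $k$ free legs, so $\Psi$ is a polynomial map. Fix $d_1,\dots,d_\ell$ and put $L=\sum_id_i\le k^2$. There are at most $(L^2/2)^j/j!$ pairings with $j$ edges, and each has $L-2j$ free legs. By Lemma A.1, these terms contribute to $|\Psi(F)|$ at most

$$\frac1{\ell!}\prod_i(4k)^{d_i}\|F_{d_i}\|_\flat\ \cdot\sum_{j\ge1,\ L-2j\le k}\frac1{j!}\Big(\frac{L^2}{32k^2}\Big)^j.$$

If $L\le2k$, the last sum is at most $e^{1/8}-1<1$. If $L>2k$, then $j>L/4$, so the $j$-th term is at most $(eL/(8k^2))^j\le(e/8)^j$. The sum is again less than 1. Therefore

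$$|\Psi(F)|\le\sum_{\ell\ge2}|F|^\ell/\ell!\le|F|^2\qquad\text{when }|F|\le1.$$

The continuous map $F\mapsto(K_d/d!)_d-\Psi(F)$ sends the ball $\{|F|\le1/2\}$ into itself. Brouwer's theorem gives a solution of (7). ∎

*Proof of Corollary 2.3.* Apply Theorem 2.2 with $K_2=0$ and $K_d=-\gamma^{-d}\kappa_d(X)$ for $d\ge3$. Multiply the resulting vector by $\gamma$ and take it independent of $X$. Cumulants add under independent sums, so those of $X+Y$ agree with those of $Z$ up to order $k$. ∎

## Appendix B. Cumulants of the structured vectors

### B.1 Orthogonally decomposable tensors

Write $\kappa_d=\kappa_d(U)$. For a partition $\mu$ of $[d]$, let $\kappa_\mu$ be the tensor product of the $\kappa_{|B|}$, placed on the blocks $B\in\mu$. Cumulants of odd order vanish because $U$ and $-U$ have the same law. We use two standard identities.

The first is the Leonov–Shiryaev formula [23]. Given scalar variables $X_1,\dots,X_d$ and a partition $\mu_0$ of $[d]$, the joint cumulant of the products $\prod_{i\in B}X_i$, $B\in\mu_0$, equals

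$$\sum_{\mu:\,|\mu\vee\mu_0|=1}\ \prod_{B\in\mu}\kappa(X_i:i\in B).$$

For the second, let $\Lambda(t)=\log\mathbb Ee^{\langle t,U\rangle}$. Define the symmetric Wick powers $P_j(U)$ by

$$e^{\langle t,U\rangle-\Lambda(t)}=\sum_{j\ge0}\frac{\langle P_j(U),t^{\otimes j}\rangle}{j!}.$$

They are centered for $j\ge1$. The product of two such series has mean $e^{\Lambda(t+t')-\Lambda(t)-\Lambda(t')}$. Comparing coefficients gives, for $\emptyset\ne S\subsetneq[d]$ and with the two factors placed on $S$ and $S^c$,

$$\mathbb E\big[P_{|S|}(U)\otimes P_{|S^c|}(U)\big]=\sum_{\mu:\ \text{every block meets both }S\text{ and }S^c}\kappa_\mu.\tag{8}$$

*Proof of Lemma 4.1.* Let $d\le k$ be even.

**Step 1: Invariant tensors.** Each leg of $\kappa_d$ carries three indices in $[N]$, which we label by colors $c=1,2,3$. Let $\pi=(\pi_1,\pi_2,\pi_3)$ be a triple of pairings of $[d]$. Let $\Delta_\pi$ be the tensor that equals 1 when the color-$c$ indices agree on every pair of $\pi_c$, for each $c$, and equals 0 otherwise. Then

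$$\langle\Delta_\pi,\Delta_{\pi'}\rangle=N^{3d/2-\operatorname{dist}(\pi,\pi')},\qquad\operatorname{dist}(\pi,\pi')=\sum_c\big(d/2-|\pi_c\vee\pi_c'|\big).$$

The identity $\sum_{\pi_c'}z^{|\pi_c\vee\pi_c'|}=z(z+2)\cdots(z+d-2)$ gives, for $z\ge2k^2$,

$$\sum_{\pi'}z^{-\operatorname{dist}(\pi,\pi')}=\prod_{j=0}^{d/2-1}(1+2j/z)^3\le e^{3/8}<\tfrac32.\tag{9}$$

The tensor $\kappa_d$ is invariant under $O(N)^3$. By the first fundamental theorem for the orthogonal group, we can write

$$\kappa_d=N^{1-3d/2}\sum_\pi\alpha(\pi)\Delta_\pi.$$

Put $a_d=\sum_\pi|\alpha(\pi)|$, and $a_j=0$ for odd $j$. By (9), the symmetric matrix $(N^{-\operatorname{dist}(\pi,\pi')})$ has unit diagonal and off-diagonal row sums at most $1/2$. Hence

$$a_d\le\frac2N\sum_{\pi'}|\langle\kappa_d,\Delta_{\pi'}\rangle|.\tag{10}$$

**Step 2: Bounding the coefficients.** Fix $\pi'$ and let $\mu_0=\pi_1'\vee\pi_2'\vee\pi_3'$. On each block of $\mu_0$, contract copies of $U$ according to $\pi'$. The result does not depend on $O_1,O_2,O_3$. Taking these to be identity matrices shows that it equals $N$. The joint cumulant of these constants is $N$ if $|\mu_0|=1$, and 0 otherwise. The Leonov–Shiryaev formula gives

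$$|\langle\kappa_d,\Delta_{\pi'}\rangle|\le N+\sum_{|\mu|\ge2,\ |\mu\vee\mu_0|=1}|\langle\kappa_\mu,\Delta_{\pi'}\rangle|.$$

The tensor $\kappa_\mu$ is $N^{|\mu|-3d/2}$ times a combination of tensors $\Delta_\pi$ whose three pairings refine $\mu$. The absolute values of the coefficients sum to $\prod_{B\in\mu}a_{|B|}$.

Joining $\pi_c'$ to a partition coarser than $\pi_c$ lowers its number of blocks by at most $d/2-|\pi_c\vee\pi_c'|$. So $|\mu\vee\mu_0|=1$ forces $\operatorname{dist}(\pi,\pi')\ge|\mu|-1$. Since $N\ge2k^2$, (9) implies

$$\sum_{\pi':\ \operatorname{dist}(\pi,\pi')\ge|\mu|-1}N^{|\mu|-1-\operatorname{dist}(\pi,\pi')}\le\tfrac32(2k^2)^{|\mu|-1}.$$

Substituting in (10), we obtain

$$a_d\le2\,((d-1)!!)^3+3\sum_{|\mu|\ge2}(2k^2)^{|\mu|-1}\prod_{B\in\mu}a_{|B|}.$$

Let $u=1/(5k)$ and $A_d=\sum_{2\le j\le d}a_ju^j/j!$, with $A_0=0$. For even $j\le k$ we have $((j-1)!!)^3\le j!\,k^{j/2}$. Summing the recursion, with the term $j=2$ kept exact, gives

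$$A_d\le u^2+2\sum_{i\ge2}(ku^2)^i+3\sum_{\ell\ge2}(2k^2)^{\ell-1}\frac{A_{d-2}^\ell}{\ell!}.$$

The first two terms total at most $1.1u^2$. If $A_{d-2}\le2u^2$, then $2k^2A_{d-2}\le0.16$, and the third term is at most $0.54u^2$. By induction, $A_d\le2u^2$.

**Step 3: Cancellation in the flattenings.** Fix $\emptyset\ne S\subsetneq[d]$. Let $J(\pi)$ be the number of pairs, of all colors, that join $S$ to $S^c$. The $S$-flattening of $\Delta_\pi$ has operator norm $N^{3d/4-J(\pi)/2}$, because each other pair contributes a factor $\sqrt N$. The terms of $\kappa_d$ with $J(\pi)\ge3$ thus have total norm at most $a_dN^{-1/2-3d/4}$.

Let $V\subset(\mathbb R^n)^{\otimes S}$ be the span of the columns of the flattenings with $J(\pi)\le2$. We claim that $P_{|S|}(U)$ is always orthogonal to $V$.

In each color, the number of crossing pairs has the parity of $|S|$. So $J(\pi)\le2$ means that no pair crosses, or that exactly two pairs of one color $c$ cross. Contract the indices of $P_{|S|}(U)$ in pairs of equal color, leaving two indices of color $c$ free, and call the resulting $N\times N$ matrix $M(U)$. It suffices to show that every such matrix is zero, since the case $J(\pi)=0$ follows by taking a trace.

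The function $\Lambda$ is invariant under $O(N)^3$, so $P_{|S|}$ is equivariant. Hence $M(U)=O_cM(U_0)O_c^\top$, where $U_0$ is the diagonal tensor with unit entries. The tensor $U_0$ is fixed by applying a signed permutation in two colors and the underlying permutation in the third. Thus $M(U_0)$ commutes with all signed permutations, and is a multiple of the identity. It follows that $M(U)$ is deterministic. It is also centered, so it vanishes. This proves the claim.

Let $\Pi_V$ be the orthogonal projection onto $V$, and identify tensors with their $S$-flattenings. Only terms with $J(\pi)\ge3$ survive in $(\mathrm{Id}-\Pi_V)\kappa_d$. By the claim and (8),

$$\Pi_V\kappa_d=-\Pi_V\sum_\mu\kappa_\mu,$$

where the sum is over the partitions in (8) with $|\mu|\ge2$. Each such $\kappa_\mu$ is a Kronecker product of flattenings of lower cumulants. Setting $a_d'=N^{1/2+3d/4}\|\kappa_d\|_\flat$, we conclude that

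$$a_d'\le a_d+\sum_{|\mu|\ge2}\prod_{B\in\mu}a'_{|B|}.$$

The sums $A_d'=\sum_{2\le j\le d}a_j'u^j/j!$ satisfy $A_d'\le2u^2+\sum_{\ell\ge2}(A_{d-2}')^\ell/\ell!$. By induction $A_d'\le3u^2$, and so $a_d'\le3\,d!\,(5k)^{d-2}$. ∎

*Proof of Theorem 2.4.* Let $s=r/N$ and $\lambda^2=(1-\gamma^2)N^2/s$. Set $X=\lambda(U_1+\dots+U_s)$ for independent copies $U_i$ of (6). Then $\operatorname{rank}X\le r$ and $\|X\|_*\le\lambda r\le\sqrt{nr}$. The covariance of $U$ is invariant and has trace $N$, so it equals $N^{-2}\mathrm{Id}$. Thus $X$ has covariance $(1-\gamma^2)\mathrm{Id}$.

Put $\beta=(N^{3/2}/r)^{1/2}\ge\lambda N^{-3/4}$. Lemma 4.1 gives

$$\|\kappa_d(X)\|_\flat/d!=s\lambda^d\|\kappa_d\|_\flat/d!\le3(5k\beta)^{d-2}.$$

By hypothesis $k^3\beta/\gamma^2\le1/400$. The left side of (2) is therefore at most

$$3\Big(\frac{4k}\gamma\Big)^2\sum_{d\ge4\text{ even}}\Big(\frac{20k^2\beta}\gamma\Big)^{d-2}\le38400\Big(\frac{k^3\beta}{\gamma^2}\Big)^2\le\frac14.$$

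Corollary 2.3 completes the proof. ∎

### B.2 Dictionaries

If $D$ is incoherent, then $R\le\sqrt n$, because any two orthonormal bases contain vectors with inner product at least $n^{-1/2}$ in absolute value.

**Lemma B.1.** Let $v$ be a uniformly chosen column of an incoherent $D$, multiplied by a random sign. Then $v$ has covariance $n^{-1}\mathrm{Id}$, and $\|\kappa_d(v)\|_\flat\le2d^d/(n\sqrt R)$ for $d\ge3$.

*Proof.* Put $M_d=\mathbb Ev^{\otimes d}$ and $u=1/(n\sqrt R)$. Odd moments vanish, and $DD^\top=R\,\mathrm{Id}$ gives $M_2=n^{-1}\mathrm{Id}$. We have $\|\Gamma\|_{\rm op}=R$, and each row of $\Gamma\circ\Gamma$ sums to $R$. For $j\ge3$, the entrywise power $\Gamma^{\circ j}$ has absolute row sums at most $1+R^{2-j}(R-1)\le2$.

Let $d\ge4$ be even. A flattening of $M_d$ with $i$ and $j$ legs on its two sides has norm at most

$$(Rn)^{-1}\big(\|\Gamma^{\circ i}\|_{\rm op}\|\Gamma^{\circ j}\|_{\rm op}\big)^{1/2}.$$

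This is at most $\sqrt2u$ unless $i=j=2$. In Frobenius norm, $\|M_d\|^2\le2/(Rn)\le1/n=\|M_2\|^2$.

Now use $\kappa_d(v)=\sum_\mu(-1)^{|\mu|-1}(|\mu|-1)!\,M_\mu$, where $M_\mu$ is the product of moments over the blocks. The coefficients have total absolute value at most $d^d$. If $d\ge6$ and $|\mu|\ge2$, a non-zero $M_\mu$ has a block of size at least four or has at least three blocks. In both cases $\|M_\mu\|\le\sqrt2u$. This proves the bound for $d\ge6$.

For $d=4$ and a split into one and three legs, each product of two copies of $M_2$ has norm $n^{-3/2}\le u$. For a split into two and two, the flattening of $\kappa_4(v)$ is $\operatorname{Cov}(v\otimes v)$ minus two matrices of norm $n^{-2}$. By incoherence,

$$\|\operatorname{Cov}(v\otimes v)\|_{\rm op}=(Rn)^{-1}\|\Gamma\circ\Gamma-n^{-1}\mathbf 1\mathbf 1^\top\|_{\rm op}\le2u.\qquad∎$$

**Lemma B.2.** A concatenation of $2\le R\le n^{1/5}$ independent Haar matrices is incoherent with probability tending to one.

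*Proof.* With probability tending to one, all off-diagonal entries of $\Gamma$ are $O(\sqrt{\log n/n})$. The diagonal blocks of $\Gamma\circ\Gamma-n^{-1}\mathbf 1\mathbf 1^\top$ have norm 1. Each other block has the form $B=O\circ O-n^{-1}\mathbf 1\mathbf 1^\top$ with $O$ Haar, and

$$(BB^\top)[i,i']=\sum_jO[i,j]^2O[i',j]^2-1/n.$$

Fixed mixed moments of the entries of $\sqrt n\,O$ differ from their Gaussian values by $O(1/n)$. So this entry has mean square $O(n^{-3})$ for $i\ne i'$, and $O(n^{-2})$ for $i=i'$. Hence $\mathbb E\|B\|_{\rm op}^4\le\mathbb E\|BB^\top\|^2=O(1/n)$. The squared operator norms of the off-diagonal blocks have total expectation $O(R^2n^{-1/2})=o(1)$. ∎

## Appendix C. From vectors to algorithms

### C.1 A necessary condition for BCP-approximability

For a function of one vector and a bounded variance $\sigma^2$, [18, Definition 2.10] supplies the following for each $\epsilon>0$.

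1. There are a BCP-representable set $\mathcal P$ and $p\in\mathcal P$ with $\mathbb E\|f(\sigma Z)-p(\sigma Z)\|^2<\epsilon n$.
2. There is a set $\mathcal Q$ of polynomials such that $\mathcal P\cup\{q_1,q_2\}$ is BCP-representable for all $q_1,q_2\in\mathcal Q$ of bounded degree. If a random vector $z$ satisfies
$$n^{-1}\langle q_1(z),q_2(z)\rangle-n^{-1}\mathbb E\langle q_1(\sigma Z),q_2(\sigma Z)\rangle\to0\quad\text{a.s.}\tag{11}$$
for all such pairs, then $\limsup n^{-1}\|f(z)-p(z)\|^2<\epsilon$ a.s.

We read the representability in item 2 as a requirement on $\mathcal Q$, which is how it is used in [18, Appendix D]. The only property of the BCP that we need follows from [18, Lemma A.4]: for $q_1,q_2$ in a BCP-representable set,

$$\operatorname{Var}\big(n^{-1}\langle q_1(\sigma Z),q_2(\sigma Z)\rangle\big)=O(1/n).$$

*Proof of Proposition 4.2.* By Gaussian hypercontractivity, the polynomial in the last display has fourth central moment $O(n^{-2})$. Its degree is bounded. For large $n$, its mean and fourth central moment are therefore unchanged when $Z$ is replaced by $\xi$.

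By the Borel–Cantelli lemma, (11) holds for $z=\sigma\xi$, both for pairs from $\mathcal Q$ and for $q_1=q_2=p$. Items 1 and 2 and the triangle inequality give

$$\limsup n^{-1/2}\Big|\|f(\sigma\xi)\|-\big(\mathbb E\|f(\sigma Z)\|^2\big)^{1/2}\Big|\le2\sqrt\epsilon\quad\text{a.s.}$$

Let $\epsilon\to0$ along a sequence. ∎

### C.2 Construction of the matrix

*Proof of Lemma 4.3.* We compute $W\theta_*$, $y_0=W^\top x$, $Wy_0$, $y_1=W^\top(Wy_0)$, and so on up to $y_{T-1}$, building $W$ as we go. We keep a matrix $K$, initially zero, and orthogonal projections $P$ on $\mathbb R^m$ and $Q$ on $\mathbb R^n$, initially identities.

- To compute $Wv$, put $\hat v=Qv/\|Qv\|$ and draw a new $g\sim\mathcal N(0,\mathrm{Id}_m)$. Add $m^{-1/2}Pg\hat v^\top$ to $K$, subtract $\hat v\hat v^\top$ from $Q$, and return $Kv$.
- To compute $W^\top u$, put $\hat u=Pu/\|Pu\|$ and take the next copy $\xi_j$. Add $m^{-1/2}\hat u\xi_j^\top Q$ to $K$, subtract $\hat u\hat u^\top$ from $P$, and return $K^\top u$.

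If $Qv=0$ or $Pu=0$, we return the product without an update. At the end, set $W=K+m^{-1/2}PGQ$ for an independent standard Gaussian matrix $G$. After the step for $v$ we have $Qv=0$, so every term added later annihilates $v$. The same holds on the left. The returned vectors are thus the true products with $W$. The triangle inequality gives $\|W\|_{\rm op}=O_P(1)$.

Let $\phi$ be a polynomial of degree at most $k$, and define $\Phi(K,P,Q)=\mathbb E_G\,\phi(K+m^{-1/2}PGQ)$. Given the past, a step of the first kind preserves the law of $K+m^{-1/2}PGQ$, because $G\hat v$ is independent of $G(Q-\hat v\hat v^\top)$. A step of the second kind would also preserve it if $\xi_j$ were Gaussian.

After a step of the second kind, $\Phi$ is a polynomial of degree at most $k$ in $\xi_j$, with coefficients determined by the past. Its conditional mean is therefore the same as for a Gaussian $\xi_j$. So $\Phi$ is a martingale along the construction, and $\mathbb E\phi(W)=\mathbb E\phi(G/\sqrt m)$.

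At every stage, the rows of $K$ lie in the span of the copies $\xi_j$ used so far and the vectors $v$ multiplied so far. The latter are $\theta_*,y_0,y_1,\dots$, so the span claim follows by induction. Finally, with $\hat\theta=\theta_*/\|\theta_*\|$,

$$y_0=\langle W\hat\theta,x\rangle\hat\theta+m^{-1/2}\|x\|\,(\mathrm{Id}-\hat\theta\hat\theta^\top)\xi_1.$$

Here $W\hat\theta\sim\mathcal N(0,\mathrm{Id}/m)$. Thus $\langle W\hat\theta,x\rangle=\|\theta_*\|+O_P(1)$ and $\|x\|^2/m=\sigma_1^2+o_P(1)$. Also $\langle\hat\theta,\xi_1\rangle=O_P(1)$, which gives the last claim. ∎

### C.3 Linearization of the dynamics

Let $\Pi$ be the Euclidean projection onto the ball of radius $\tau$ in the norm dual to $\|\cdot\|_{\mathcal A}$. Moreau's identity says that $\eta=\mathrm{Id}-\Pi$. Projections are firmly non-expansive, so

$$\|\Pi(h+y)-\Pi(y)\|^2\le\langle\Pi(h+y)-\Pi(y),h\rangle\le2\tau\|h\|_{\mathcal A}.$$

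Since $\|\Pi(y)\|\le\|y\|$, we obtain for all $h$ and $y$

$$\|f(y)-\eta(y)\|^2\le2\tau\|\theta_*\|_{\mathcal A},\qquad\|\eta(h+y)-(h+y)\|\le\sqrt{2\tau\|h\|_{\mathcal A}}+\|y\|.\tag{12}$$

*Proof of Proposition 4.4.* Call a random vector *compressible* if it has the form $h+o_P(\sqrt n)$ with $\tau\|h\|_{\mathcal A}=o_P(n)$. By (12), $\eta$ moves a compressible vector by $o_P(\sqrt n)$. A combination of a fixed number of compressible vectors, with coefficients $O_P(1)$, is compressible.

The vectors $\theta_*,\xi_1,\dots,\xi_T$ are compressible. Their Gram matrix divided by $n$ tends to $\operatorname{diag}(\rho,1,\dots,1)$ in probability. Each $y_j$ lies in their span and has norm $O_P(\sqrt n)$, so it is compressible too.

Let $(\tilde\theta_t,\tilde r_t)$ solve (1) with the matrix $W$, the same realized coefficients $b_t$, and the identity as denoiser. Then $\tilde\theta_2=y_0$. Each $\tilde\theta_t$ with $t\le T$ is a combination of the $y_j$ with bounded coefficients, and so is compressible. Induction on $t$, using $\|W'-W\|_{\rm op}=o_P(1)$, gives

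$$\theta_t=\tilde\theta_t+o_P(\sqrt n),\qquad r_t=\tilde r_t+o_P(\sqrt n).$$

Let $H(W)$ be the Gram matrix of $\theta_*,y_0,\dots,y_{T-1}$, divided by $n$. Its entries are polynomials in $W$ of bounded degree, with gradients of norm at most $C(1+\|W\|_{\rm op})^C$. For an i.i.d. Gaussian sensing matrix $W_0$, the Poincaré inequality shows that they have variance $O(1/m)$. For large $n$ their means and variances are the same under $W$. Hence $H(W)-H(W_0)=o_P(1)$.

Under $W_0$, the $y_j$ lie in the row space, which is a uniformly random $m$-dimensional subspace. Simultaneously for all coefficients $c_j$,

$$n^{-1}\Big\|\theta_*-\sum_jc_jy_j\Big\|^2\ge(1-\delta)\rho-o_P(1).$$

The left side is a quadratic form with matrix $H$. The bound therefore transfers to $W$, uniformly over bounded coefficients, and (5) follows. The claim about $\mathrm{MSE}_2$ follows from the concentration of $H(W)$ and the identity

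$$\mathbb E\|y_0-\theta_*\|^2=\big((n+1)\|\theta_*\|^2+n\|\mathbf e\|^2\big)/m.\qquad∎$$

## Appendix D. Auxiliary lemmas

The first lemma uses the spectral certificate of Hopkins, Shi and Steurer [14].

**Lemma D.1.** For each integer $q\ge1$ there is a non-negative polynomial $\phi_q(y,s^2)$, homogeneous of degree $4q$ in $(y,s)$, such that

$$\|y\|_{\rm inj}^2\le\phi_q(y,s^2)^{1/(2q)}+s^2N,\qquad\mathbb E\phi_q(sZ,s^2)\le C_qs^{4q}N^{3q+2}.$$

*Proof.* Let $y^{(1)},\dots,y^{(N)}$ be the matrix slices of $y$, and let $\iota=\operatorname{vec}(\mathrm{Id}_N)$. Set

$$M=\sum_i\big(y^{(i)}\otimes y^{(i)}-s^2\iota\iota^\top\big),\qquad\phi_q=\operatorname{tr}\big((MM^\top)^q\big).$$

For unit vectors $u,v$ we have $\sum_i(u^\top y^{(i)}v)^2=(u\otimes u)^\top M(v\otimes v)+s^2N$. This gives the first bound.

For $y=sZ$ the summands of $M$ are independent and centered. The non-commutative Khintchine inequality [20] states that $S=\sum_i\pm B_i$, with independent random signs, satisfies

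$$\mathbb E\operatorname{tr}\big((SS^\top)^q\big)\le C_q\max\Big\{\operatorname{tr}\Big(\sum_iB_iB_i^\top\Big)^q,\ \operatorname{tr}\Big(\sum_iB_i^\top B_i\Big)^q\Big\}.$$

After symmetrization, it gives

$$\mathbb E\phi_q\le C_qs^{4q}N^2\,\mathbb E\Big(\sum_i\|Z^{(i)}\|_{\rm op}^4\Big)^q\le C_q's^{4q}N^{3q+2}.\qquad∎$$

The next lemma controls low frequencies by moments and high frequencies by noise, as in [15].

**Lemma D.2.** Let $\xi\in\mathbb R^M$ be Gaussian to an even order $k$. Let $L:\mathbb R^M\to\mathbb R^j$ be linear with $\|L\|_{\rm op}\le B$, let $0<\omega\le B$, and let $g\sim\mathcal N(0,\mathrm{Id}_j)$ be independent. The densities of $L\xi+\omega g$ and $LZ+\omega g$ differ everywhere by at most $4\omega^{-j}\exp(-k\omega^2/(30B^2))$.

*Proof.* Let $\psi$ be the difference of the characteristic functions of $L\xi$ and $LZ$. Taylor's theorem gives

$$|\psi(w)|\le\min\{2,\ 2(eB^2\|w\|^2/k)^{k/2}\}.$$

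By Fourier inversion, the densities differ by at most $(2\pi\omega^2)^{-j/2}\,\mathbb E|\psi(g/\omega)|$. When $\|g\|^2\le k\omega^2/(eB)^2$, we have $|\psi(g/\omega)|\le2e^{-k/2}$. The complementary event has probability at most $2^{j/2}\exp(-k\omega^2/(4e^2B^2))$, and $4e^2<30$. ∎

**Lemma D.3.** Let $\xi\in\mathbb R^M$ be Gaussian to order $k\ge M^c$, where $M\to\infty$, and put $\omega=k^{-1/4}$. For large $M$, there is a vector $\xi'$ with $k^{1/4}$-wise independent $\mathcal N(0,1)$ entries such that

$$\xi'=\sqrt{1-\omega^2}\,\xi+\omega Z+o_P(1),$$

where $Z$ is independent of $\xi$.

*Proof.* Let $\zeta=\sqrt{1-\omega^2}\,\xi+\omega Z$ and $j=\lfloor k^{1/3}\rfloor$. Apply Lemma D.2 to any $j$ coordinates, with $k-1$ in place of $k$ if $k$ is odd, and integrate over $[-k,k]^j$. This shows that their law is within $e^{-c'\sqrt k}$ of the Gaussian law in total variation.

Divide $\mathbb R$ into $2^\ell$ intervals of equal Gaussian measure, where $\ell=\lceil4\log_2M\rceil$. Encode the intervals containing the entries of $\zeta$ by $M\ell$ bits. We use the following theorem of Alon, Goldreich and Mansour [1]: if every non-empty parity of at most $j$ among $b$ bits has bias at most $\epsilon$, then their law is within $b^j\epsilon$ in total variation of a $j$-wise uniform law.

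Here $(M\ell)^je^{-c'\sqrt k}\to0$. So we may couple our bits to $j$-wise uniform bits, with equality holding with probability tending to one. Given the new bits, draw each $\xi'[i]$ independently from the Gaussian law conditioned on the encoded interval. These entries are $\mathcal N(0,1)$ and $\lfloor j/\ell\rfloor$-wise independent, and $\lfloor j/\ell\rfloor\ge k^{1/4}$ for large $M$.

With probability tending to one, all $|\xi'[i]|$ are at most $2\sqrt{\log M}$. The intervals meeting this range have length at most $1/M$ for large $M$. On these events $\|\xi'-\zeta\|\le M^{-1/2}$. ∎

*Proof of Corollary 2.5.* Apply Lemma D.3 to the tensor of Theorem 2.4 with the parameters (3). Both $\xi'-\xi$ and $Y$ are $o_P(\sqrt n)$. ∎

## Appendix E. Proofs of the AMP theorems

We first treat the cases in which AMP succeeds. Let $g\sim\mathcal N(0,\mathrm{Id}_m)$ be independent of $W$, put $\hat\theta=\theta_*/\|\theta_*\|$, and define

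$$z=(\mathrm{Id}-\hat\theta\hat\theta^\top)W^\top x+m^{-1/2}\langle g,x\rangle\hat\theta.\tag{13}$$

For i.i.d. Gaussian $W$, the law of $z$ given $x$ is $\mathcal N(0,m^{-1}\|x\|^2\mathrm{Id})$. The difference $W^\top x-\theta_*-z$ equals

$$\big(\|\theta_*\|(\|W\hat\theta\|^2-1)+\langle W\hat\theta,\mathbf e\rangle-m^{-1/2}\langle g,x\rangle\big)\hat\theta.$$

It has bounded second moment whenever $W$ is Gaussian to order 4.

**Lemma E.1.** Let $\eta$ be given by (4), with $\tau\|\theta_*\|_{\mathcal A}=o(n)$. Suppose that $\mathbb E\|\eta(\sigma Z)\|^2=o(n)$ for every bounded sequence $\sigma$. Then $\mathrm{mse}_t\to0$ for $2\le t\le T$.

Suppose also that $W$ is Gaussian to order 4, that $\|W\|_{\rm op}=O_P(1)$, and that $\eta(z)$ and $\eta(W^\top\mathbf e)$ are $o_P(\sqrt n)$. Then $\mathrm{MSE}_t=o_P(1)$ for $2\le t\le T$. These conditions hold for i.i.d. Gaussian $W$.

*Proof.* The $\sigma_t$ are bounded above and away from zero. The first claim follows from (12). Stein's identity then gives $b_{t+1}=\mathbb E\langle Z,f(\sigma_tZ)\rangle/(m\sigma_t)\to0$.

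By (12), $\theta_2-\theta_*=\eta(z)+o_P(\sqrt n)=o_P(\sqrt n)$. If $\theta_t=\theta_*+o_P(\sqrt n)$, then $r_t=\mathbf e+o_P(\sqrt n)$, and so $\theta_{t+1}-\theta_*=\eta(W^\top\mathbf e)+o_P(\sqrt n)$. This proves the second claim by induction.

For Gaussian $W$, each of $z$ and $W^\top\mathbf e$ is within $o_P(\sqrt n)$ of a bounded deterministic multiple of a standard Gaussian vector. ∎

*Proof of Theorem 3.3.* A net argument gives $\|Z\|_{\rm inj}\le C\sqrt N$ with probability tending to one. Note that $\|\eta(y)\|$ is the distance from $y$ to $\{\|\cdot\|_{\rm inj}\le\tau\}$, and is at most $\|y\|$.

(a) For bounded $\sigma$, we have $\eta(\sigma Z)=0$ with probability tending to one. Hence $\mathbb E\|\eta(\sigma Z)\|^2=o(n)$, and Lemma E.1 applies.

(b) Since $\tau\ge c\sqrt N$, for bounded $\sigma$ there is a constant $a\in(0,1)$ such that $\|a\sigma Z\|_{\rm inj}\le\tau$ with probability tending to one. Together with (12), this gives

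$$n^{-1}\mathbb E\|f(\sigma Z)\|^2\le(1-a)^2\sigma^2+o(1).\tag{14}$$

Take $\xi=X+Y$ from Theorem 2.4 with the parameters (3). Then $\tau\|X\|_*=O(N^{3-\epsilon/2})$ and $Y=o_P(\sqrt n)$. By (12), $f(\xi)=\xi+o_P(\sqrt n)$, so $\|f(\xi)\|^2/n\to1$ in probability. Proposition 4.2 and (14) with $\sigma=1$ show that $f$ is not BCP-approximable.

Let $W$ be the matrix of Lemma 4.3 for this $\xi$. Apply Lemma D.3 to the entries of $\sqrt m\,W$, and rescale the result to a matrix $W'$. Its entries are $N^{\epsilon/40}$-wise independent $\mathcal N(0,1/m)$ variables. For a standard Gaussian matrix $G$,

$$\|W'-W\|_{\rm op}\le\omega^2\|W\|_{\rm op}+\omega m^{-1/2}\|G\|_{\rm op}+o_P(1)=o_P(1).$$

Proposition 4.4 gives (5) for $W'$, and $\mathrm{MSE}_2=\sigma_1^2+o_P(1)$. By (14), $\mathrm{mse}_2\le(1-a)^2\sigma_1^2+o(1)$. So $W'$ is the required matrix.

(c) Let $q=\lceil1/\epsilon\rceil$. The quantity $\phi_q(z,\|x\|^2/m)$ is a polynomial of degree at most $8q$ in $W$. Its expectation therefore has the Gaussian value, which is $O(N^{3q+2})$ by Lemma D.1 applied conditionally on $x$. By Markov's inequality,

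$$\|z\|_{\rm inj}=O_P(N^{3/4+1/(2q)})=o_P(\tau).$$

The same argument applies to $W^\top\mathbf e$, with $s^2=\|\mathbf e\|^2/m$. So $\eta$ sends both vectors to zero with probability tending to one, and Lemma E.1 applies. ∎

*Proof of Theorem 3.5.* We first check the hypothesis of Lemma E.1. Let $\sigma$ be bounded and $h=\eta(\sigma Z)$. Optimality in (4) gives

$$\|h\|^2+\tau\|h\|_D=\sigma\langle Z,h\rangle.$$

When $\|Z\|\le2\sqrt n$, it follows that $\|h\|\le C\sqrt n$ and $\|h\|_D\le L:=Cn/\tau$.

We use Maurey's sampling argument. Write $h/L$ as the mean of a random signed column of $D$, and average $j=\lceil n/(\tau\sqrt{\log R})\rceil$ independent samples. This shows that $h$ is within $L/\sqrt j=o(\sqrt n)$ of a point in a fixed set of size at most $\binom{2Rn+j}j$. The logarithm of this size is

$$O\big(j(\log R+\log\tau)\big)=o(n).$$

A union bound over the points of norm $O(\sqrt n)$ in this set gives $\langle Z,h\rangle=o_P(n)$. Hence $\|h\|^2=o_P(n)$. Since $\|h\|\le\|\sigma Z\|$, also $\mathbb E\|h\|^2=o(n)$. Lemma E.1 now gives the conclusions of Theorem 3.3(a).

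Next, let $k=\lfloor\log R/(15\log\tau)\rfloor$ and

$$\gamma=1/\tau,\qquad s=\lceil n/\tau^4\rceil,\qquad\lambda^2=(1-\gamma^2)n/s\le\tau^4.$$

Set $X=\lambda(v_1+\dots+v_s)$ for independent copies of the vector in Lemma B.1. Then $X$ has covariance $(1-\gamma^2)\mathrm{Id}$, and $\tau\|X\|_D\le\tau\sqrt{sn}=O(n/\tau)$. Lemma B.1 gives

$$\|\kappa_d(X)\|_\flat/d!\le2e^d\lambda^{d-2}/\sqrt R.$$

For large $n$ we have $k\le\log R\le\tau^2$. The left side of (2) is then at most

$$2k(4ek\tau^3)^k/\sqrt R\le\tau^{7k}/\sqrt R\le R^{-1/30}.$$

Corollary 2.3 gives $\xi=X+Y$, Gaussian to order $k$, with $Y=o_P(\sqrt n)$. Proposition 4.4 with $W'=W$ proves (5). By (12), $\|f(\xi)\|^2/n\to1$ in probability while $\mathbb E\|f(Z)\|^2/n\to0$. Proposition 4.2 shows that $f$ is not BCP-approximable. ∎

*Proof of Theorem 3.6.* (a) We use the familiar fact that a law with small support can match many moments; compare [7, Remark 1.3]. Tchakaloff's theorem [3] states that the moments up to order $k$ of a law on $\mathbb R^A$, when finite, are those of a law with at most $\binom{A+k}k$ atoms. So some random vector in $\mathbb R^A$ is Gaussian to order $CA$ and has support $S$ with $|S|\le2^{(C+1)A}$. Let $\xi\in\mathbb R^n$ consist of independent copies of it, one on each block.

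For a coordinate $i$ in a block $B$, define

$$f(y)[i]=\min\{1,\ A^{-1/2}\operatorname{dist}(y[B],\sigma_1S)\},$$

where the distance is Euclidean. Set $\eta(y)=\theta_*+f(y-\theta_*)$. This denoiser is 1-Lipschitz, and $f(\sigma_1\xi)=0$.

A ball of radius $a\sqrt A$ has Gaussian measure at most $(a\sqrt e)^A$. With $a=2^{-C-3}$, it follows that $\operatorname{dist}(Z[B],S)\ge a\sqrt A$ with probability tending to one. Thus $\liminf\mathrm{mse}_2>0$, and Proposition 4.2 shows that $f$ is not BCP-approximable. For the matrix of Lemma 4.3,

$$\theta_2-\theta_*=f(y_0-\theta_*)=f(\sigma_1\xi_1)+o_P(\sqrt n)=o_P(\sqrt n).$$

(b) We may assume that $k$ is even. The mean of $\operatorname{tr}\big((WW^\top)^{\lceil\log n\rceil}\big)$ has its Gaussian value, so $\|W\|_{\rm op}\le C$ with probability tending to one. The coefficients $b_t$ are deterministic and bounded. Writing $x-W\theta_t=W(\theta_*-\theta_t)+\mathbf e$, we see that the algorithm uses $W$ only through $2T$ matrix-vector products.

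Fix $\omega\in(0,1)$ and modify each product in two ways. First project its input onto the ball of radius $B\sqrt n$. Then add $\omega$ times a new standard Gaussian vector to its output. Choose the constant $B$ large enough, independently of $\omega$. By induction, with probability tending to one no projection is active and the iterates change by at most $C\omega\sqrt n$. This holds both for $W$ and for a Gaussian matrix.

Let $y\in\mathbb R^j$, with $j=T(m+n)$, list the noisy outputs. Each input is a function of the earlier outputs. Given $W$, the density of the list at a point $y$ is therefore the $\mathcal N(0,\omega^2\mathrm{Id})$ density at $y-L_y(\sqrt m\,W)$. Here $L_y$ is a linear map determined by $y$, with norm at most $B\sqrt{2Tn/m}$.

Apply Lemma D.2 separately at each $y$. The densities of the list under $W$ and under a Gaussian matrix differ by at most $4\omega^{-j}e^{-ck\omega^2}$. In the Gaussian case the list lies, with probability tending to one, in a ball of radius $C\sqrt n$. This ball has volume $e^{O(n)}$. Since $k/n\to\infty$, the total variation distance between the two lists tends to zero.

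The modified iterates are functions of the list, so they can be coupled to agree with probability tending to one. The original iterates are then within $2C\omega\sqrt n$ of each other. Letting $\omega\to0$ sufficiently slowly completes the proof. ∎
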